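\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{Exact Convergence Constants in Arithmetically Simple Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic gradient is aligned if its expected inner product with $\nabla F$ is at least $\lambda_0\norm{\nabla F}^2$. Fu, Gu, Nunez and Vazquez analyzed static Adam for aligned gradients with mean square error at most $\sigma_0^2+\sigma_1^2\norm{\nabla F}^2$, under a condition that forces the momentum to satisfy $\beta<0.172$.

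We determine the worst case for every $\beta\in[0,1)$. For $L$-smooth functions with initial gap $\Delta$ and $\sigma_0>0$, the squared gradient norm that the best step size guarantees within $T$ iterations is
\[
(1+o(1))\,\frac{\sigma_0}{\lambda_0}\sqrt{\frac{1+\beta}{1-\beta}\cdot\frac{2L\Delta}{T}}.
\]
We also prove that no randomized algorithm, even with exact function values, improves on the value at $\beta=0$. An arithmetically simple method is therefore minimax optimal in this model, including the leading constant.
\end{abstract}

\section{Introduction}

A stochastic gradient method searches for a stationary point of a function $F:\R^d\to\R$ through estimates $g_j=G(\xi_j,x_j)$ of $\nabla F(x_j)$. Stochastic gradient descent (SGD) moves by $x_{j+1}=x_j-\gamma g_j$. The heavy-ball method~\cite{Polyak} replaces $g_j$ by a running average $m_j=\beta m_{j-1}+(1-\beta)g_j$, and Adam~\cite{KB} further divides each coordinate of $m_j$ by the square root of a second-moment estimate. For a nonconvex $F$, the usual measure of error after $T$ iterations is $\min_{j\le T}\E\norm{\nabla F(x_j)}^2$.

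Suppose that $F$ is $L$-smooth, the initial gap is at most $\Delta$, and the estimates are unbiased with variance at most $\sigma_0^2$. The analysis of Ghadimi and Lan~\cite{GL} bounds the error of SGD by $(1+o(1))\sigma_0\sqrt{2L\Delta/T}$. Drori and Shamir~\cite{DS} gave a lower bound for SGD that is smaller by a factor $2\sqrt2$. Arjevani et al.~\cite{ACD}, building on Carmon et al.~\cite{CDHS}, showed that the order is optimal among all algorithms, up to an absolute constant. Momentum methods attain the same order for every fixed $\beta$~\cite{YJY,LGY,DBBU}.

Compressed or rounded gradients are usually biased. A weaker requirement, going back to Polyak and Tsypkin~\cite{PT}, is that the mean of the estimate be positively correlated with the gradient. We use it in the form
\[
\ip{\nabla F}{\E G}\ge\lambda_0\norm{\nabla F}^2,\qquad
\E\norm{G-\nabla F}^2\le\sigma_0^2+\sigma_1^2\norm{\nabla F}^2 .
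\]
Without momentum, conditions of this kind give the rate $O(T^{-1/2})$~\cite{BCN,DMSR,Fu}. If the bias is only bounded in norm, an error floor remains. See Beikmohammadi et al.~\cite{BKM} for upper bounds with momentum in that setting, and Shyam and Bullins~\cite{SB} for lower bounds up to constant factors.

Fu~\cite{Fu} introduced arithmetically simple methods, which avoid square roots and divide only by powers of two. Fu, Gu, Nunez and Vazquez~\cite{FGNV} studied static Adam, the heavy-ball method whose denominator is a power of two fixed by $T$. Their main theorem treats the model above and is the closest earlier result. It assumes $(2+2\sigma_1^2)\beta/(1-\beta)^2<\lambda_0/2$. This forces $\beta<3-2\sqrt2<0.172$ and excludes the customary choice $\beta=0.9$.

We remove the restriction on $\beta$ and obtain a smaller bound (Theorem~\ref{upper-thm}). We then show that the leading constant of this bound is exact for every $\beta$ (Theorem~\ref{static-lower-thm}). Momentum multiplies the worst-case number of iterations by $(1+\beta)/(1-\beta)$, which is $19$ at $\beta=0.9$. This factor disappears from the bound when the estimates are unbiased.

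Our main lower bound applies to all randomized algorithms, and allows them to see exact function values (Theorem~\ref{general-lower-thm}). It shows that the minimax error of the model is
\[
(1+o(1))\,\frac{\sigma_0}{\lambda_0}\sqrt{\frac{2L\Delta}{T}} .
\]
The upper bound here is the standard one for SGD. The new part is a lower bound that loses no constant factor; all earlier algorithm-independent lower bounds that we know for smooth nonconvex stochastic problems lose one. Theorem~\ref{main-thm} collects the two exact constants. Our hard oracles are biased, and we do not determine the minimax constant for the smaller class of unbiased oracles. In the last section we show that arithmetically simple Adam with coordinatewise denominators can diverge in this model.

\section{Preliminaries}

All norms are Euclidean or the induced operator norm, and $0^0=1$. A differentiable function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. We write $P_k$ for the map that keeps the first $k$ coordinates of a vector and sets the others to zero. In any dimension, the Huber function is
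\[
H(u)=\tfrac12\norm u^2\ \text{ if }\norm u\le1,\qquad H(u)=\norm u-\tfrac12\ \text{ if }\norm u>1 .
\]
It is convex and $1$-smooth, with $\nabla H(u)=u/\max(1,\norm u)$. The next lemma is standard.

\begin{lemma}\label{smooth-lemma}
If $F$ is $L$-smooth, then $F(x)-F(y)\le\ip{\nabla F(y)}{x-y}+\frac L2\norm{x-y}^2$ for all $x,y$.
\end{lemma}

Throughout, $L,\Delta>0$, $\lambda_0\in(0,1]$ and $\sigma_0,\sigma_1\ge0$.

\begin{definition}[\cite{Fu,FGNV}]\label{model-def}
An \emph{instance} consists of a dimension $d$, an $L$-smooth $F:\R^d\to\R$, a point $x_0$ with $F(x_0)-\inf F\le\Delta$, and a measurable oracle $G(\xi,x)$ such that, for every $x$,
\begin{enumerate}
\item[(i)] $\ip{\nabla F(x)}{\E_\xi G(\xi,x)}\ge\lambda_0\norm{\nabla F(x)}^2$,
\item[(ii)] $\E_\xi\norm{G(\xi,x)-\nabla F(x)}^2\le\sigma_0^2+\sigma_1^2\norm{\nabla F(x)}^2$.
\end{enumerate}
Each call uses an independent copy of $\xi$. The oracle is \emph{deterministic} if it does not depend on $\xi$.
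\end{definition}

For a target gradient norm $\epsilon>0$ we always write
\[
\Sigma=\sqrt{\sigma_0^2+\sigma_1^2\epsilon^2}.
\]
At a point where $\norm{\nabla F}\ge\epsilon$, condition (ii) allows any error of norm at most $\Sigma$.

\begin{definition}
An \emph{algorithm} is given $d,x_0,T$ and the five parameters of the model. It chooses points $x_1,\dots,x_T$, where $x_j$ is a measurable function of a random seed and of the answers $(F(x_i),G(\xi_i,x_i))$ for $i<j$. A separate output point is counted as the last query.
\end{definition}

\section{Algorithms}

In this section we recall the method analyzed in~\cite{FGNV}. Its only division is by $2^t$, so it is arithmetically simple. Static Adam is the case $\alpha=1-\beta$.

\medskip
\noindent{\bf Algorithm} Static-Momentum-GD$(G,\alpha,\beta,\eta,x_0,t,T)$

\noindent Input: an oracle $G$, weights $\alpha>0$ and $\beta\in[0,1)$, a rate $\eta>0$, a point $x_0$, an integer $t$, and a horizon $T\ge1$.

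\noindent Steps:
\begin{enumerate}
\item Set $x_1=x_0$ and $m_0=0$.
\item For $j=1,\dots,T$, set
\[
g_j=G(\xi_j,x_j),\qquad m_j=\beta m_{j-1}+\alpha g_j,\qquad x_{j+1}=x_j-\frac{\eta}{2^t}\,m_j .
\]
\end{enumerate}
{\bf End of Algorithm}
\medskip

We use the notation
\[
\gamma=\frac{\alpha\eta}{(1-\beta)2^t},\qquad \rho=\frac{1+\beta}{1-\beta},\qquad u_j=x_{j+1}-x_j,\qquad p_j=\nabla F(x_j),
\]
and call $\gamma$ the \emph{step size}. Every $\gamma>0$ arises from some input $\eta$. The iterates depend on $\alpha,\eta,t$ only through $\gamma$, since
\begin{equation}\label{recur-eqn}
u_0=0,\qquad u_j=\beta u_{j-1}-(1-\beta)\gamma g_j .
\end{equation}

\section{Some Technical Lemmas}

The inequalities of this section hold along every trajectory and use no property of the oracle. As in D\'efossez et al.~\cite{DBBU}, iteration $j$ receives the weight $w_j=1-\beta^{T+1-j}$. The total weight $T_\beta=\sum_{j=1}^Tw_j$ satisfies
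\begin{equation}\label{weight-eqn}
T_\beta\ge\max\Big\{(1-\beta)T,\ T-\frac{\beta}{1-\beta}\Big\}.
\end{equation}
In this section and the next, sums run over $j=1,\dots,T$.

\begin{lemma}\label{weight-lemma}
Let $a_0=0,a_1,\dots,a_T$ be real numbers. Then $\sum w_j(a_j-\beta a_{j-1})=(1-\beta)\sum a_j$. If all $a_j\ge0$, then $\sum w_ja_{j-1}\le\sum w_ja_j$.
\end{lemma}

\begin{proof}
As $a_0=w_{T+1}=0$, we have $\sum w_ja_{j-1}=\sum w_{j+1}a_j$. Now use $w_j-\beta w_{j+1}=1-\beta$ and $w_{j+1}\le w_j$.
\end{proof}

\begin{lemma}\label{step-lemma}
$\sum w_j\norm{u_j}^2\le\gamma^2\sum w_j\norm{g_j}^2$.
\end{lemma}

\begin{proof}
By (\ref{recur-eqn}) and convexity, $\norm{u_j}^2\le\beta\norm{u_{j-1}}^2+(1-\beta)\gamma^2\norm{g_j}^2$. Sum with the weights $w_j$ and apply Lemma~\ref{weight-lemma}.
\end{proof}

The next lemma expands $F$ from $x_j$ both forward and backward, which turns the momentum term into a difference of function values. A related step is used for convex functions in~\cite{GFJ}.

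\begin{lemma}\label{descent-lemma}
$\displaystyle\sum w_j\ip{p_j}{g_j}\le\frac\Delta\gamma+\frac{L\rho}{2\gamma}\sum w_j\norm{u_j}^2$.
\end{lemma}

\begin{proof}
Let $a_j=F(x_{j+1})-F(x_j)$, so that $a_0=0$ and $\sum a_j\ge-\Delta$. Lemma~\ref{smooth-lemma} with $y=x_j$ gives
\[
a_j\le\ip{p_j}{u_j}+\tfrac L2\norm{u_j}^2,\qquad
-a_{j-1}\le-\ip{p_j}{u_{j-1}}+\tfrac L2\norm{u_{j-1}}^2 .
\]
Add $\beta$ times the second inequality to the first. By (\ref{recur-eqn}),
\[
a_j-\beta a_{j-1}\le-(1-\beta)\gamma\ip{p_j}{g_j}+\tfrac L2\big(\norm{u_j}^2+\beta\norm{u_{j-1}}^2\big).
\]
Therefore, by Lemma~\ref{weight-lemma},
\[
-(1-\beta)\Delta\le-(1-\beta)\gamma\sum w_j\ip{p_j}{g_j}+\frac{L(1+\beta)}2\sum w_j\norm{u_j}^2 .
\]
Divide by $(1-\beta)\gamma$.
\end{proof}

\section{Convergence in Stochastic Model}

Put $c=L\rho\gamma/2$. Our only condition on the parameters is
\begin{equation}\label{step-ineqn}
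c\,(1+\sigma_1^2)\le\lambda_0/2 .
\end{equation}
For every $\beta$ it holds once $\gamma$ is small enough.

\begin{theorem}\label{upper-thm}
Let $\beta\in[0,1)$ and assume (\ref{step-ineqn}). On every instance and for every $T\ge1$, Static-Momentum-GD satisfies
\[
\min_{j\le T}\E\norm{\nabla F(x_j)}^2\le\frac1{T_\beta}\sum w_j\E\norm{p_j}^2
\le\frac1{\lambda_0-c(1+\sigma_1^2)}\left(\frac{\Delta}{\gamma T_\beta}+c\,\sigma_0^2\right).
\]
\end{theorem}

\begin{proof}
Since $\nabla F$ grows at most linearly, condition (ii) and induction show that $x_j,p_j,g_j$ have finite second moments. Lemmas~\ref{step-lemma} and~\ref{descent-lemma} give
\begin{equation}\label{path-ineqn}
\sum w_j\big(\ip{p_j}{g_j}-c\norm{g_j}^2\big)\le\Delta/\gamma .
\end{equation}
The term in parentheses equals $(1-2c)\ip{p_j}{g_j}+c\norm{p_j}^2-c\norm{g_j-p_j}^2$. By (\ref{step-ineqn}) we have $c\le1/2$. Hence its expectation, given $\xi_1,\dots,\xi_{j-1}$, is at least
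\[
\big((1-2c)\lambda_0+c-c\sigma_1^2\big)\norm{p_j}^2-c\sigma_0^2
\ge\big(\lambda_0-c(1+\sigma_1^2)\big)\norm{p_j}^2-c\sigma_0^2 .
\]
Taking expectations in (\ref{path-ineqn}) finishes the proof.
\end{proof}

In particular, $t=\lceil\frac12\log_2T\rceil$ gives the rate $O(T^{-1/2})$ for all fixed $\alpha,\eta$ and $\beta$, without knowledge of the instance.

We compare this with \cite[Theorem 16]{FGNV}. Besides restricting $\beta$, that theorem assumes $L\gamma(1+\sigma_1^2)\le\gamma_0\lambda_0(1-\beta)$ for some $\gamma_0<1/2$. This gives $c(1+\sigma_1^2)\le\gamma_0\lambda_0$ and hence (\ref{step-ineqn}). Its bound is $V_1+V_2+V_3$, where
\[
V_1=\frac{\Delta}{(1-2\gamma_0)\lambda_0(1-\beta)\gamma T},\qquad
V_3=\frac{4L\gamma\sigma_0^2}{(1-2\gamma_0)\lambda_0(1-\beta)} .
\]
By (\ref{weight-eqn}), our bound is at most $V_1+V_3/4$. Removing $V_2$ matters even for small $\beta$, because as defined there $V_2\ge2\sigma_0^2\beta/(\lambda_0(1-\beta)^2)$ for every $T$. (The proof there arrives at $V_2/T$, but the extra factor comes from replacing $\sum_{p=1}^T2\sigma_0^2$ by $2\sigma_0^2$ in its Lemma 14.)

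We next choose the step size.

\begin{corollary}\label{tuned-cor}
Let $\beta\in[0,1)$ and $\epsilon>0$. If
\[
\gamma=\frac{\lambda_0\epsilon^2}{L\rho(\Sigma^2+\epsilon^2)}\qquad\text{and}\qquad
T\ge\frac{2\rho L\Delta(\Sigma^2+\epsilon^2)}{\lambda_0^2\epsilon^4}+\frac\beta{1-\beta},
\]
then $\min_{j\le T}\E\norm{\nabla F(x_j)}^2\le\epsilon^2$ on every instance.
\end{corollary}

\begin{proof}
Here $c\sigma_0^2+c(1+\sigma_1^2)\epsilon^2=\lambda_0\epsilon^2/2$, so (\ref{step-ineqn}) holds. By (\ref{weight-eqn}), $\Delta/(\gamma T_\beta)\le\lambda_0\epsilon^2/2$. Adding the two relations gives $\Delta/(\gamma T_\beta)+c\sigma_0^2\le(\lambda_0-c(1+\sigma_1^2))\epsilon^2$.
\end{proof}

For $\sigma_0=0$ this is a rate $O(1/T)$. Without bias, the factor $\rho$ drops out of the leading term.

\begin{corollary}
Suppose that $\E_\xi G(\xi,x)=\nabla F(x)$ for all $x$ and $\sigma_0>0$. For fixed $\beta\in[0,1)$ and $\gamma=\sqrt{2\Delta/(L\sigma_0^2T)}$,
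\[
\min_{j\le T}\E\norm{\nabla F(x_j)}^2\le(1+o(1))\,\sigma_0\sqrt{2L\Delta/T}.
\]
\end{corollary}

\begin{proof}
Let $X,Y,Z$ be the means of $\E\norm{p_j}^2$, $\E\norm{g_j}^2$, $\E\norm{u_j}^2/\gamma^2$ with the weights $w_j/T_\beta$. Theorem~\ref{upper-thm} gives $X\to0$, and Lemma~\ref{step-lemma} gives $Z\le Y\le\sigma_0^2+(1+\sigma_1^2)X$. Square (\ref{recur-eqn}) and use $\E\ip{u_{j-1}}{g_j}=\E\ip{u_{j-1}}{p_j}$. By Cauchy--Schwarz and Lemma~\ref{weight-lemma},
\[
(1-\beta^2)Z\le2\beta(1-\beta)\sqrt{XZ}+(1-\beta)^2Y .
\]
Thus $\rho Z\le\sigma_0^2+o(1)$. Finally, Lemma~\ref{descent-lemma} gives $X\le\Delta/(\gamma T_\beta)+L\gamma\rho Z/2$.
\end{proof}

\section{Lower Bound for Static Adam}

In this section we show that the factor $2\rho$ in Corollary~\ref{tuned-cor} cannot be reduced by any step size. The oracle drives two coordinates around a circle. The inward force needed to stay on the circle counts toward condition (i), although it does not decrease $F$. Circular heavy-ball trajectories were used with exact gradients by Goujaud, Taylor and Dieuleveut~\cite{GTD}. Pairing a constant slope with coordinates that absorb the noise is an idea from~\cite{DS}.

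\begin{theorem}\label{static-lower-thm}
Let $\beta\in[0,1)$, $\Sigma\ge15\epsilon$ and
\begin{equation}\label{T-ineqn}
1\le T\le\frac{2\rho\,(L\Delta-\rho^2\epsilon^2)(\Sigma^2-9\epsilon^2)}{\lambda_0^2\epsilon^4}.
\end{equation}
For every $\gamma>0$ there is an instance with $d\le3$ and a deterministic oracle on which Static-Momentum-GD has $\norm{\nabla F(x_j)}=\epsilon$ for all $j\le T$.
\end{theorem}

\begin{proof}
We prescribe points $x_j$ and answers $g_j$ that obey (\ref{recur-eqn}), and let $G=\nabla F$ away from $x_1,\dots,x_T$.

\emph{Case 1: $L\gamma>\rho/4$.} Take $d=1$ and $g_j=16\epsilon$ for all $j$. Put $r=\epsilon/L$. Each step moves left by at least $16(1-\beta)\gamma\epsilon>4r$, so the intervals $[x_j-r,x_j+3r]$ are disjoint. Let $F'$ vanish outside them. Inside, let $F'$ interpolate linearly the values $0,\epsilon,-\epsilon,0$ at $x_j-r,\ x_j,\ x_j+2r,\ x_j+3r$. Then $F$ is $L$-smooth, and $\sup F-\inf F=\epsilon^2/L\le\Delta$ by (\ref{T-ineqn}). Since $F'(x_j)=\epsilon$ and $15\epsilon\le\Sigma$, conditions (i) and (ii) hold.

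\emph{Case 2: $L\gamma\le\rho/4$.} Put $b=\epsilon/\sqrt2$ and $r=b/L$. On $\R\times\mathbb C$ let
\[
F(y,z)=Lr^2H(y/r)+\tfrac L2|z|^2 .
\]
This function is $L$-smooth with minimum $0$. If $y\ge r$ and $|z|=r$, then $F=by$ and $\nabla F=(b,bz/r)$, which has norm $\epsilon$. Start at $(y_0,z_0)=(\Delta/b,r)$. Define
\[
A=\min\Big\{\lambda_0\epsilon^2,\ \frac{L\rho\gamma}2(\Sigma^2-9\epsilon^2)\Big\},\qquad s=\sqrt{\frac{2A}{L\rho\gamma}} .
\]
Then $s^2\le\Sigma^2-9\epsilon^2$ and $(\gamma s/r)^2=4L\gamma A/(\rho\epsilon^2)\le1$. For $j\ge0$ define $\omega_j\in[0,\pi/2]$ and $z_{j+1}$ by
\[
\sin\omega_j=(1-\beta^j)\gamma s/r,\qquad z_{j+1}=e^{\mathrm i\omega_j}z_j .
\]
For $j\ge1$ put
\begin{gather*}
A_j=\frac{Lr^2}{(1-\beta)\gamma}\big(1-\cos\omega_j+\beta(1-\cos\omega_{j-1})\big),\\
B_j=\lambda_0\epsilon^2-A+2A\beta^{j-1},\qquad
g_j=\Big(\frac{B_j}b,\ \Big(\frac{A_j}b-\mathrm is\Big)\frac{z_j}r\Big).
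\end{gather*}
We have $z_1=z_0$ and $\sin\omega_j-\beta\sin\omega_{j-1}=(1-\beta)\gamma s/r$. Therefore
\[
\beta(z_j-z_{j-1})-(z_{j+1}-z_j)=(1-\beta)\gamma\Big(\frac{A_j}b-\mathrm is\Big)\frac{z_j}r ,
\]
which is (\ref{recur-eqn}) in the second coordinate. Define $y_j$ by (\ref{recur-eqn}) in the first coordinate.

We check that $y_j\ge r$ for $j\le T$. Maximizing a quadratic in $\gamma$ shows that $\gamma(\lambda_0\epsilon^2-A)\le\lambda_0^2\epsilon^4/(2L\rho(\Sigma^2-9\epsilon^2))$. All $B_i$ are nonnegative, so (\ref{T-ineqn}) and $L\gamma\le\rho/4$ give
\begin{align*}
b(y_0-y_j)\le\gamma\sum_{i=1}^TB_i&\le\gamma T(\lambda_0\epsilon^2-A)+\frac{2\gamma A}{1-\beta}\\
&\le\Delta-\frac{\rho^2\epsilon^2}L+\frac{\rho^2\epsilon^2}{2L}\le\Delta-br .
\end{align*}
Hence $y_j\ge r$. In particular $F(x_0)=\Delta$ and $\norm{p_j}=\epsilon$.

On $[0,\pi/2]$ we have $\frac12\sin^2\omega\le1-\cos\omega\le\sin^2\omega$. Therefore
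\[
A-2A\beta^{j-1}\le A(1-\beta^{j-1})^2\le A_j\le2A .
\]
This gives $\ip{p_j}{g_j}=A_j+B_j\ge\lambda_0\epsilon^2$, which is (i). Both $A_j$ and $B_j$ lie in $[0,4b^2]$, so $\norm{g_j-p_j}^2\le s^2+18b^2\le\Sigma^2$, which is (ii).

It remains to see that no point receives two different answers. If $\beta>0$, then $y_1>y_2>\cdots$. If $\beta=0$, then for $j\ge2$ we have $y_j<y_1$, and $A_j,B_j$ do not depend on $j$.
\end{proof}

\section{Lower Bound for All Algorithms}

In this section we show that every algorithm needs $(2-o(1))L\Delta\Sigma^2/(\lambda_0^2\epsilon^4)$ queries. The hard function has two parts. The first has slope about $\epsilon$ in a direction that the oracle never reveals. The second is a chain that always offers a visible slope of about $\delta=\lambda_0\epsilon^2/\Sigma$ or more. The oracle meets condition (i) by stretching the visible gradient to length about $\Sigma$, and it discloses one new coordinate per query.

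A slope $\delta$ always permits a decrease of $\delta^2/(2L)$. To obtain the exact constant, we need a chain whose height per coordinate is asymptotically no larger than this.

\subsection{A Chain of Optimal Height}

We start from a chain in the style of Carmon et al.~\cite{CDHS} and spread each of its variables over $N$ coordinates. The following lemma chooses the weights so that the smoothness constant of the original chain cancels.

\begin{lemma}\label{block-lemma}
Let $0<\kappa<1$ and $N\ge1$. There is a unit vector $a\in\R^N$ with the following property. If $0\le l<N$, $z=P_lz$ and $s\ge\kappa+(1-\kappa)\ip az$, then
\[
\norm{P_{l+1}(z-sa)}\ge\kappa/\sqrt{\kappa N+1}.
\]
\end{lemma}

\begin{proof}
Define
\[
D_l=\Big(1+\frac{(1-\kappa)l}{\kappa N}\Big)^{-1}\quad(0\le l\le N),\qquad
a_l=\sqrt{\frac{D_{l-1}D_l}{\kappa N}}\quad(1\le l\le N).
\]
Then $(1-\kappa)a_l^2=D_{l-1}-D_l$, so $(1-\kappa)\norm{P_la}^2=1-D_l$. As $D_N=\kappa$, we get $\norm a=1$. Let $b=(1-\kappa)P_la+(D_l/a_{l+1})e_{l+1}$, where $e_{l+1}$ is the standard basis vector. We have $b=P_{l+1}b$ and
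\begin{gather*}
\ip{sa-z}b=s(1-D_l)+sD_l-(1-\kappa)\ip az\ge\kappa,\\
\norm b^2=(1-\kappa)(1-D_l)+\kappa N\frac{D_l}{D_{l+1}}=\kappa N+1-\kappa .
\end{gather*}
Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{chain-lemma}
For every $\zeta>0$ there is $C\ge1$ with the following property. For every $T\ge1$ there are $n\ge T$ and a $1$-smooth $f:\R^n\to\R$ with bounded gradient such that
\[
f(0)-\inf f\le(1+\zeta)T/2+C,
\]
and, whenever $0\le k<n$, $z=P_kz$ and $0\le\mu\le1/C$,
\[
\norm{P_{k+1}\nabla f(z)+\mu z}\ge1,\qquad\norm{(I-P_{k+1})\nabla f(z)}\le C .
\]
\end{lemma}

\begin{proof}
Choose $\vartheta\in(0,1/4]$ with $(1+3\vartheta)(1+\vartheta^2/4)\le(1+\zeta)(1-\vartheta)^2$. Put
\[
\kappa=\frac\vartheta{13},\quad N=\Big\lceil\frac4{\kappa\vartheta^2}\Big\rceil,\quad
\delta=\frac\kappa{\sqrt{\kappa N+1}},\quad B=\Big\lceil\frac TN\Big\rceil,\quad n=BN .
\]
Note that $\delta\le\kappa\vartheta/2$ and $\kappa\le1/52$.

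\emph{The short chain.} Let $\psi(y)$ be $0$ for $y\le0$, $\sin^2(\pi y)$ on $[0,1/2]$, and $1$ for $y\ge1/2$. Then $0\le\psi'\le\pi$, and $\psi'$ is $20$-Lipschitz. Let $\phi'$ be $1$ on $[-\vartheta,1]$, $0$ outside $[-2\vartheta,2]$, and linear in between, and put $\phi(y)=\int_{-\infty}^y\phi'$. Then $0\le\phi\le2$ and $\phi(1)=1+3\vartheta/2$. The function $q=H'-\phi'$ satisfies
\begin{equation}\label{q-eqn}
q\le-\vartheta\text{ on }(-\infty,\tfrac12],\qquad q(y)=y-1\text{ on }[-\vartheta,2],\qquad q=1\text{ on }[2,\infty).
\end{equation}
With the convention $y_0=1$, define on $\R^B$
\[
h(y)=\sum_{i=1}^B\big(H(y_i)-\psi(y_{i-1})\phi(y_i)\big).
\]
By (\ref{q-eqn}), $H-\phi$ is smallest at $1$. So each summand is at least $-(1+3\vartheta)/2$, while $h(0)\le0$. Moreover,
\[
\partial_ih=H'(y_i)-\psi(y_{i-1})\phi'(y_i)-\psi'(y_i)\phi(y_{i+1}),
\]
with the last term absent for $i=B$. Thus $|\partial_ih|\le9$. The Lipschitz constant of $\partial_ih$ is at most $41+1/\vartheta$ in $y_i$ and at most $\pi$ in each of $y_{i\pm1}$. Hence $h$ is $(48+1/\vartheta)$-smooth, and $\kappa h$ is $1$-smooth. If $y_{i-1}\ge1/2$, then
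\begin{equation}\label{active-eqn}
\partial_ih\le q(y_i),\quad\text{with equality when }y_i\notin[0,\tfrac12].
\end{equation}

\emph{The long chain.} Take $a$ from Lemma~\ref{block-lemma}. Split $z\in\R^n$ into consecutive blocks $z^1,\dots,z^B\in\R^N$, and write $z^i=y_ia+b^i$ with $b^i\perp a$. Define
\[
f_0(z)=\kappa h(y)+\sum_{i=1}^BH(b^i).
\]
The terms depend on mutually orthogonal components of $z$, so $f_0$ is $1$-smooth. Also $f_0(0)-\inf f_0\le\kappa B(1+3\vartheta)/2$. Block $i$ of the gradient is
\[
p^i=\kappa\,\partial_ih(y)\,a+\nabla H(b^i),\qquad\text{and}\qquad\norm{p^i}\le2 .
\]

Let $z=P_kz$, where $k=(i-1)N+l$ and $0\le l<N$. All blocks of $z$ after block $i$ vanish, so $p^{i'}=0$ for $i'\ge i+2$. Therefore $\norm{(I-P_{k+1})\nabla f_0(z)}\le3$. We claim that, for $0\le\mu\le\vartheta\delta/3$,
\begin{equation}\label{visible-ineqn}
\norm{P_{k+1}\nabla f_0(z)+\mu z}\ge(1-\vartheta)\delta .
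\end{equation}

Suppose first that $y_{i'}<1/2$ for some $1\le i'<i$, and take the least such $i'$. By (\ref{q-eqn}) and (\ref{active-eqn}),
\[
\ip{p^{i'}+\mu z^{i'}}a\le-\kappa\vartheta+\mu/2\le-\delta .
\]
Block $i'$ lies within the first $k$ coordinates, so (\ref{visible-ineqn}) follows.

Otherwise $y_{i-1}\ge1/2$, and (\ref{active-eqn}) applies to block $i$. We have
\[
\ip{p^i}{z^i}=\kappa y_i\,\partial_ih+\min\{\norm{b^i},\norm{b^i}^2\}.
\]
If $z^i\ne0$ and this quantity is at least $\delta\norm{z^i}$, then (\ref{visible-ineqn}) follows by taking the inner product with $z^i=P_lz^i$. There are three cases.
\begin{enumerate}
\item $y_i\notin[-\vartheta,2]$. Then $y_i\,\partial_ih\ge\vartheta|y_i|$ and $|y_i|\ge\vartheta$. If $\norm{b^i}\ge|y_i|$, the minimum is at least $\vartheta\norm{b^i}$. So in any event $\ip{p^i}{z^i}\ge\kappa\vartheta\max\{|y_i|,\norm{b^i}\}\ge\delta\norm{z^i}$.
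\item $y_i\in[-\vartheta,2]$ and $\norm{b^i}>1$. Then $\ip{p^i}{z^i}\ge\norm{b^i}-18\kappa\ge\norm{b^i}/2\ge\norm{z^i}/6\ge\delta\norm{z^i}$.
\item $y_i\in[-\vartheta,2]$ and $\norm{b^i}\le1$. Then $p^i=z^i-sa$, where $s=y_i-\kappa\,\partial_ih\ge\kappa+(1-\kappa)y_i$. Lemma~\ref{block-lemma} gives $\norm{P_{l+1}p^i}\ge\delta$, and $\mu\norm{z^i}\le3\mu\le\vartheta\delta$.
\end{enumerate}
This proves (\ref{visible-ineqn}).

\emph{Scaling.} Let $\delta_1=(1-\vartheta)\delta$ and $f(z)=f_0(\delta_1z)/\delta_1^2$. Then $f$ is $1$-smooth, and
\[
f(0)-\inf f\le\frac{\kappa B(1+3\vartheta)}{2\delta_1^2}
=\frac n2\cdot\frac{1+3\vartheta}{(1-\vartheta)^2}\Big(1+\frac1{\kappa N}\Big)\le(1+\zeta)\frac{T+N}2 .
\]
All assertions hold with $C=\max\{(1+\zeta)N,\ 3/(\vartheta\delta)\}$, which depends only on $\zeta$.
\end{proof}

\subsection{The Oracle}

We embed the chain in a space of large dimension. The random rotation and the bounded change of variables follow~\cite{WS,CDHS}.

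Fix $\zeta\in(0,1/4]$ and $T$, and take $C,n,f$ from Lemma~\ref{chain-lemma}. Put $W=\epsilon+C+2$. In this subsection we assume
\begin{equation}\label{W-ineqn}
\Sigma\ge3W,\qquad\lambda_0W^2\le(1-\zeta)(\Sigma-W-1).
\end{equation}
Add the hidden direction by defining, on $\R^{n+1}$,
\[
\tilde f(z)=f(z_1,\dots,z_n)+(\epsilon+1)^2H\Big(\frac{z_{n+1}}{\epsilon+1}-1\Big).
\]
This function is $1$-smooth, $M=\sup\norm{\nabla\tilde f}$ is finite, and $\partial_{n+1}\tilde f=-(\epsilon+1)$ when $z_{n+1}=0$.

Fix a $C^\infty$ function $\chi$ with $\chi(s)=s$ on $[0,1]$, $0\le\chi'\le1$, and $\chi$ constant on $[2,\infty)$. For $R>0$ and $x\in\R^d$ let $\Pi(x)=R\chi(s)x/\norm x$, where $s=\norm x/R$, and let $\Pi(0)=0$. Then $\Pi(x)=x$ for $\norm x\le R$, and $\norm{\Pi(x)}\le2R$ everywhere. Its Jacobian is
\[
J(x)=\frac{\chi(s)}sI+\Big(\chi'(s)-\frac{\chi(s)}s\Big)\frac{xx^\top}{\norm x^2},
\]
with eigenvalues in $[0,1]$. Both coefficients are bounded Lipschitz functions of $s$, and the second vanishes for $s\le1$. So $J$ is $(c_0/R)$-Lipschitz for a constant $c_0$ independent of $d$. Set
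\[
\mu=\min\Big\{\frac\zeta2,\frac1C\Big\},\quad R=\max\Big\{\frac{2c_0M}\zeta,\frac{M+3W}\mu\Big\},\quad
\iota=\frac\zeta{6W},\quad\tau=\frac\iota{\sqrt{n+1}} .
\]
For a $d\times(n+1)$ matrix $U$ with orthonormal columns $U_1,\dots,U_{n+1}$, define
\[
z(x)=U^\top\Pi(x),\qquad F_U(x)=\tilde f(z(x))+\frac\mu2\norm x^2 .
\]
The gradient is $J(x)U\nabla\tilde f(z(x))+\mu x$. It is Lipschitz with constant $1+c_0M/R+\mu\le1+\zeta$. Also
\begin{equation}\label{gap-ineqn}
F_U(0)-\inf F_U\le(1+\zeta)\frac T2+C+\frac{(\epsilon+1)^2}2\le(1+\zeta)\frac T2+W^2 .
\end{equation}

Let $k(x)$ be the largest $k$ with $|z_k(x)|>\tau$, or $0$ if there is none. If $k(x)\ge n$, let $G_U(x)=\nabla F_U(x)$. If $k=k(x)<n$, let
\[
\hat z=P_kz(x),\qquad v=J(x)UP_{k+1}\nabla\tilde f(\hat z)+\mu x,\qquad G_U(x)=v+(\Sigma-W)\frac v{\norm v}.
\]
The next proof shows that $v\neq0$.

\begin{lemma}\label{oracle-lemma}
The oracle $G_U$ satisfies conditions (i) and (ii) for $F_U$. If $k(x)<n$, then $\norm{\nabla F_U(x)}\ge\epsilon$.
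\end{lemma}

\begin{proof}
Only the case $k=k(x)<n$ needs proof. Write $z=z(x)$, $p=\nabla F_U(x)$ and $b=(I-P_{k+1})\nabla\tilde f(\hat z)$. We have $\norm{z-\hat z}\le\iota$ and $\norm b\le C+\epsilon+1$. Hence the remainder
\[
r=p-v=J(x)U\big(b+\nabla\tilde f(z)-\nabla\tilde f(\hat z)\big)
\]
has norm at most $W$, and $\norm{G_U(x)-p}\le\Sigma$. So (ii) follows once $\norm p\ge\epsilon$ is known. Write $e=v/\norm v$.

Suppose that $\norm x>R$. Then $\norm v\ge\mu R-M\ge3W$ and $\norm p\ge2W\ge\epsilon$. By (\ref{W-ineqn}),
\[
\ip{G_U(x)-p}p=\ip{(\Sigma-W)e-r}{v+r}\ge2W(\norm v-W)-W(\norm v+W)\ge0 ,
\]
which gives (i).

Suppose that $\norm x\le R$. Then $J(x)=I$ and $z=U^\top x$. As $|z_{n+1}|\le\tau$,
\[
\norm p\ge|\partial_{n+1}\tilde f(z)+\mu z_{n+1}|\ge\epsilon+1-2\tau\ge\epsilon .
\]
Next,
\[
U^\top v=\big(P_{k+1}\nabla\tilde f(\hat z)+\mu\hat z\big)+\mu(z-\hat z).
\]
The first term is orthogonal to $b$, and its norm is at least $1$ by Lemma~\ref{chain-lemma}. Thus $\norm v\ge1-\iota$ and $|\ip v{Ub}|\le\iota W$, so
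\[
|\ip er|\le\frac{\iota W}{1-\iota}+\iota\le3\iota W=\frac\zeta2 .
\]
Let $s=\ip ep=\norm v+\ip er$. Then $s\ge1-\zeta$ and $\norm v\ge s-1$. The vectors $p$ and $r$ have the same component orthogonal to $e$, so $\norm p^2\le s^2+W^2$. By (\ref{W-ineqn}),
\[
\ip{G_U(x)}p=(\norm v+\Sigma-W)s\ge s^2+(1-\zeta)(\Sigma-W-1)\ge\lambda_0\norm p^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{rotation-lemma}
Let $U$ be uniformly distributed, and run any algorithm on $(F_U,G_U)$ with $x_0=0$. The probability that $k(x_j)\le j-1$ for all $j\le T$ tends to $1$ as $d\to\infty$.
\end{lemma}

\begin{proof}
Fix the seed. Stop the run after step $T$, or after the first step $j$ with $k(x_j)\ge j$. Let $S_0=\{0\}$. At step $j$, choose by a fixed measurable rule a unit vector $Q_j\perp S_{j-1}$ such that $\Pi(x_j)\in S_{j-1}+\R Q_j$. Disclose $U^\top Q_j$ and then $U_j$, and put $S_j=\mathrm{span}(Q_1,U_1,\dots,Q_j,U_j)$.

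By induction, the data disclosed before step $j$ determine $x_j$ and $Q_j$. Indeed, the data through step $j$ then determine $z(x_j)$, and hence $F_U(x_j)$ and $k(x_j)$. If the run continues, they also determine $G_U(x_j)$, whose formula uses only $x_j$, $z(x_j)$ and $U_1,\dots,U_j$.

Given the data through step $j$, the law of $U$ is invariant under all orthogonal maps of $\R^d$ that fix $S_j$ pointwise. This holds for $j=0$. It is preserved at each step, because conditioning on $U^\top Q_j$ keeps the invariance under the maps that also fix $Q_j$, and conditioning on $U_j$ keeps it under those that also fix $U_j$.

Consequently, given the data before step $j$, the component of each column of $U$ in $S_{j-1}^\perp$ is spherically symmetric and has norm at most $1$. So the conditional mean of $\norm{U^\top Q_j}^2$ is at most $(n+1)/(d-2T)$. Let $\tau'=\min\{1/2,\tau/(4R)\}$, which does not depend on $d$. By Markov's inequality, with probability at least $1-T(n+1)/((d-2T)\tau'^2)$, the sum of $\norm{U^\top Q_j}^2$ over the steps performed is at most $\tau'^2$.

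Assume this event, and let $j$ be a step performed. The matrix $Q=(Q_1,\dots,Q_j)$ has orthonormal columns and $\norm{U^\top Q}\le\tau'$. Write $\Pi(x_j)=Ua+Qb$ with $a=P_{j-1}a$. Then
\[
2R\ge\norm{(I-UU^\top)Qb}\ge\norm b/2 .
\]
Therefore $\norm{z(x_j)-a}=\norm{U^\top Qb}\le4R\tau'\le\tau$, and $k(x_j)\le j-1$. In particular, all $T$ steps are performed.
\end{proof}

\subsection{The Exact Constants}

\begin{theorem}\label{general-lower-thm}
For every $\nu\in(0,1)$ there is $K$, depending only on $\nu$, with the following property. Suppose that $\Sigma\ge K\epsilon$, $L\Delta\ge K\epsilon^2$ and
\[
1\le T\le(1-\nu)\,\frac{2L\Delta\,(\sigma_0^2+\sigma_1^2\epsilon^2)}{\lambda_0^2\epsilon^4}.
\]
Then for every algorithm there is an instance with a deterministic oracle on which, with probability at least $1-\nu$, $\norm{\nabla F(x_j)}\ge\epsilon$ for all $j\le T$.
\end{theorem}

\begin{proof}
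Choose $\zeta\in(0,1/4]$ with $(1-\nu)(1+\zeta)^2\le(1-\nu/2)(1-2\zeta)^2$. This fixes $C$. For $a,b>0$, replacing $F(x)$ and $G(\xi,x)$ by $abF(x/b)$ and $aG(\xi,x/b)$ multiplies $L,\Delta,\sigma_0,\epsilon$ by $a/b,\ ab,\ a,\ a$. The statement is invariant under this change, so we may assume
\[
L=1+\zeta,\qquad\lambda_0\epsilon^2=(1-2\zeta)\Sigma .
\]
Then $\epsilon\ge K/2$ and $\Delta\ge K\epsilon^2/2$. As $K\to\infty$, it follows that $W/\epsilon\to1$, $(W+1)/\Sigma\to0$ and $W^2/\Delta\to0$, uniformly in the parameters. Since $\lambda_0W^2=(1-2\zeta)\Sigma\,(W/\epsilon)^2$, a large $K$ ensures both (\ref{W-ineqn}) and $W^2\le\nu\Delta/2$.

The hypothesis on $T$ now reads $T/2\le(1-\nu)(1+\zeta)\Delta/(1-2\zeta)^2$. By (\ref{gap-ineqn}), $F_U(0)-\inf F_U\le\Delta$. So $(F_U,G_U)$ with $x_0=0$ is an instance for every $U$, by Lemma~\ref{oracle-lemma}. By Lemma~\ref{rotation-lemma} and averaging over $U$, there are $d$ and $U$ such that, with probability at least $1-\nu$ over the seed, $k(x_j)<T\le n$ for all $j\le T$. Lemma~\ref{oracle-lemma} then gives $\norm{\nabla F_U(x_j)}\ge\epsilon$.
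\end{proof}

Define the \emph{worst-case error} of an algorithm as the supremum of $\min_{j\le T}\E\norm{\nabla F(x_j)}^2$ over all instances. Let $\mathcal E^*(T)$ be its infimum over all algorithms. Let $\mathcal E_\beta(T)$ be its infimum over all step sizes of Static-Momentum-GD with momentum $\beta$.

\begin{theorem}\label{main-thm}
Fix $L,\Delta,\sigma_0>0$, $\sigma_1\ge0$, $\lambda_0\in(0,1]$ and $\beta\in[0,1)$. Then
\[
\lim_{T\to\infty}\sqrt T\,\mathcal E_\beta(T)=\frac{\sigma_0}{\lambda_0}\sqrt{\frac{1+\beta}{1-\beta}\cdot2L\Delta},
\qquad
\lim_{T\to\infty}\sqrt T\,\mathcal E^*(T)=\frac{\sigma_0}{\lambda_0}\sqrt{2L\Delta}.
\]
\end{theorem}

\begin{proof}
For a constant $a>0$ put $\epsilon^2=a(\sigma_0/\lambda_0)\sqrt{2\rho L\Delta/T}$, so that $2\rho L\Delta\sigma_0^2/(\lambda_0^2\epsilon^4)=T/a^2$. As $T\to\infty$, we have $\epsilon\to0$ and $\Sigma\to\sigma_0$. For large $T$, Corollary~\ref{tuned-cor} gives $\mathcal E_\beta(T)\le\epsilon^2$ if $a>1$, and Theorem~\ref{static-lower-thm} gives $\mathcal E_\beta(T)\ge\epsilon^2$ if $a<1$. This proves the first limit.

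For the second, $\mathcal E^*(T)\le\mathcal E_0(T)$. Taking $\rho=1$ and $a^2=1-\nu$, Theorem~\ref{general-lower-thm} gives $\mathcal E^*(T)\ge(1-\nu)\epsilon^2$ for large $T$. Let $\nu\to0$.
\end{proof}

\section{Static Adam vs.\ Arithmetically-Simple-Adam}

The paper~\cite{FGNV} also proposes Arithmetically-Simple-Adam, without a convergence analysis. It has parameters $\theta\in[0,1)$ and $\epsilon_0>0$, starts from $m_0=v_0=0$, and computes in each coordinate
\[
m_j=\beta m_{j-1}+(1-\beta)g_j,\qquad v_j=\theta v_{j-1}+(1-\theta)g_j^2,\qquad x_{j+1}=x_j-\eta m_j/s_j .
\]
Here $s_j$ is a power of two within a factor $2$ of $\sqrt{v_j+\epsilon_0}$. Theorem~\ref{upper-thm} has no counterpart for this method, because coordinatewise scaling can turn a descent direction into an ascent direction. Related failures are known for Adam and for sign-based methods~\cite{RKK,KRSJ}.

\begin{proposition}
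Suppose that $\Sigma\ge7\epsilon$ and $37\epsilon_0/(1-\theta)\le\epsilon^2\le2L\Delta$. There is a convex instance with $d=2$ on which, for all $\beta\in[0,1)$ and $\eta>0$, Arithmetically-Simple-Adam has $\norm{\nabla F(x_j)}=\epsilon$ for all $j$, and $F(x_j)\to\infty$.
\end{proposition}

\begin{proof}
Let $b=\epsilon/\sqrt{37}$, $p=b(1,-6)$, $F(x)=(\epsilon^2/L)H(L\ip px/\epsilon^2)$ and $x_0=p/L$. Then $F$ is $L$-smooth, and the initial gap is $\epsilon^2/(2L)$. On the half-plane $\ip px\ge\ip p{x_0}$ the gradient is $p$. Let $G=b(43,1)$ there and $G=\nabla F$ elsewhere. On the half-plane, $\ip Gp=\epsilon^2$ and $\norm{G-p}=7\epsilon$, so (i) and (ii) hold.

Suppose that $x_1,\dots,x_j$ lie in the half-plane. Then $m_j=(1-\beta^j)b(43,1)$ and $v_j=c_j^2(43^2,1)$, where $c_j=b\sqrt{1-\theta^j}\in[\sqrt{\epsilon_0},b]$. The first denominator is at least $43c_j/2$, and the second is at most $2\sqrt2c_j$. Therefore
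\[
\ip p{x_{j+1}-x_j}\ge\frac{\eta(1-\beta^j)b^2}{c_j}\Big(\frac3{\sqrt2}-2\Big)\ge\frac{\eta(1-\beta)b}{10}.
\]
By induction the iterates stay in the half-plane, and $F$ increases by at least this amount at every step.
\end{proof}

\end{document}
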